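# A sharp bound on the contact force missed by a topology optimization technique for a class of obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizing sequences of the topology optimization functional of Hintermüller and Laurain are studied for the planar obstacle problem with a constant obstacle and nonnegative loads. Up to perturbations of the load with arbitrarily small potential, the limits of the load carried by the trial inactive sets are characterized by one eigenvalue inequality. In the limit, these sets can carry more load than the true inactive set, but at most $1+e^{-2}$ times as much. The constant is optimal, even for smooth loads with a smooth free boundary and strict complementarity. Equivalently, the contact force that is missed is at most the fraction $1/(1+e^2)$ of the total load, and this fraction can be approached. The examples use insulating cuts along gradient lines.

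**Keywords** Braess paradox · Contact force · Minimizing sequence · Obstacle problem · Shape and topology optimization

## 1 Introduction

A membrane that is pressed against an obstacle $\psi$ by a load $f$ is described by the complementarity system

$$-\Delta y+\lambda=f,\qquad y\le\psi,\quad \lambda\ge0,\quad \langle\lambda,y-\psi\rangle=0,\qquad y\in H_0^1(\Omega). \tag{1.1}$$

Its solution $(y^*,\lambda^*)$ determines the active set $\mathcal A^*=\{y^*=\psi\}$ and the inactive set $\mathcal I^*=\Omega\setminus\mathcal A^*$. Primal-dual active set methods for (1.1) have mesh-dependent iteration counts [13], which motivates methods that work directly with the geometry.

Hintermüller and Laurain [10] solve a Neumann problem on a trial inactive set $\mathcal I$ and extend the solution to the trial active set $\mathcal A$. A least-squares functional $J(\mathcal I,\mathcal A)$ penalizes the remaining conditions. Their Theorem 1 shows that, for sufficiently regular sets, $J=0$ identifies the solution of (1.1). An algorithm only makes $J$ small, and this paper determines how much of their conclusion survives when $J\to0$.

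We take $\psi\equiv1$ and $f\ge0$. The load $R^*=\int_{\mathcal I^*}f$ is then carried by the boundary of $\Omega$, and the rest is the total contact force. A trial pair predicts $\int_{\mathcal I}f$ in place of $R^*$. We prove that

$$\int_{\mathcal I}f\le(1+e^{-2})R^*+C_f\,J(\mathcal I,\mathcal A)^{1/2}, \tag{1.2}$$

with $C_f$ independent of the trial pair, and that $1+e^{-2}$ cannot be lowered. In the extremal examples the trial state stays strictly below the obstacle. The trial active sets have area tending to zero, and they meet neither $\mathcal A^*$ nor the support of $f$.

The underlying fact is that, up to small perturbations of the load, $J\to0$ enforces only the inequality $-\Delta-\rho\ge0$ for the limit $\rho$ of the inactive loads.

Neumann holes weaken the membrane, so one might expect the constant $1$ in (1.2). A small circuit shows why this fails. Join two nodes $a,a'$ to the ground by conductances $1/2$, and join a third node $b$ to $a'$ by conductance $1$. Inject the current $1/2$ at $a$, and as much at $b$ as is possible with all potentials at most $1$. If $a$ and $a'$ are short-circuited, the total current is $3/4$. If this link is cut, it is $5/6$.

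Effects of this kind go back to Braess [5]; see [7, 12] for physical networks. It is also classical that minimizing sequences in shape optimization may develop cracks or microstructure [1, 6]. The mere existence of spurious minimizing sequences is therefore not surprising. Our contributions are the description of their limits and the optimal constant, neither of which has, to our knowledge, appeared before.

Two of our tools are borrowed. The upper estimates start from the Barta–Picone argument [3]. Cutting along gradient lines is Weinberger's idea [14], which also underlies the theory of Neumann domains [2]. Those cuts are designed to leave an eigenfunction unchanged. We instead cut into many basins and rescale the function separately in each of them, so that all peaks become nearly equal.

As a by-product, insulating cuts and small changes of the load can lower the maximum of a potential to the reciprocal of the principal eigenvalue. The closest results we know are [4, 9]. They make the product of the maximal torsion and the principal eigenvalue approach $1$ by perforating the domain with Dirichlet holes.

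Section 2 states the results and proves the upper estimates. Section 3 constructs minimizing sequences, and Sect. 4 gives the extremal examples. Three technical proofs are collected in the appendix.

## 2 Limits of the topological formulation

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain with connected boundary $\Sigma$, and $\psi\equiv1$. A *load* is a nonnegative function in $L^2(\Omega)$. The substitution $y\mapsto1+(y-\psi)/c$ reduces to this case all data with $\psi\in H^2(\Omega)$, $\psi_{|\Sigma}\equiv c>0$ and $f+\Delta\psi\ge0$.

Let $G:L^2(\Omega)\to H_0^1(\Omega)\cap C(\overline\Omega)$ be the inverse of $-\Delta$. We use the following standard facts [8, 11]:

- $y^*\in H^2_{\rm loc}(\Omega)\cap C(\overline\Omega)$, $0\le y^*\le Gf$ and $\lambda^*=f\chi_{\mathcal A^*}$.
- The map $f\mapsto y^*$ is Lipschitz from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$.
- If $f$ is smooth, then $y^*\in C^{1,1}_{\rm loc}(\Omega)$.

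### 2.1 The functional

A *trial pair* consists of a compact, possibly empty set $\mathcal A\subset\Omega$ that is the closure of an open Lipschitz set, and of $\mathcal I=\Omega\setminus\mathcal A$. Let $\mathcal I^{(1)}$ be the component of $\mathcal I$ adjacent to $\Sigma$. There the state solves, in the weak sense,

$$-\Delta u=f\ \text{ in }\mathcal I^{(1)},\qquad u=0\ \text{ on }\Sigma,\qquad \partial_nu=0\ \text{ on }\partial\mathcal I^{(1)}\setminus\Sigma. \tag{2.3}$$

The other components $\mathcal I^{(i)}$, $i\ge2$, are called islands. On an island, $u$ solves the homogeneous Neumann problem whose right-hand side is $f$ minus its mean. As in [10, Sect. 3.2.1], the free constant is fixed by $\max u=1$. This choice matters only for sufficiency in Theorem 1 when $\rho\ne f$.

Let $v$ be harmonic in the interior of $\mathcal A$ with $v=u$ on $\partial\mathcal A$. For weights $\alpha_1,\alpha_2>0$, the functional of [10] is $J=\alpha_1J_1+\alpha_2J_2+J_3$, where

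$$J_1=\int_{\mathcal I}(u-1)_+^2,\qquad J_2=\int_{\mathcal A}(1-v)_+^2,\qquad J_3=\sum_{i\ge2}\frac1{|\mathcal I^{(i)}|}\Big(\int_{\mathcal I^{(i)}}f\Big)^2.$$

The constraint $\mathcal A\subset\{f\ge0\}$ imposed in [10] holds automatically. We put $C_f=(\alpha_1^{-1}\|f\|_{L^2}^2+|\Omega|)^{1/2}$.

**Lemma 1** *For every load, every trial pair, every bounded $\zeta\in H_0^1(\Omega)$ and every $s>0$,*

$$\int_{\mathcal I^{(1)}}\frac{f\zeta^2}{u+s}\le\int_\Omega|\nabla\zeta|^2, \tag{2.4}$$

$$\int_{\mathcal I}f\zeta^2\le\int_\Omega|\nabla\zeta|^2+C_f\|\zeta\|_\infty^2J^{1/2}. \tag{2.5}$$

*Proof* We have $u\ge0$ on $\mathcal I^{(1)}$. Testing (2.3) with $\zeta^2/(u+s)$ gives (2.4), because

$$\nabla u\cdot\nabla\frac{\zeta^2}{u+s}=|\nabla\zeta|^2-\Big|\nabla\zeta-\frac{\zeta\nabla u}{u+s}\Big|^2 .$$

Replace $u$ by $\max(u,1)$ in (2.4), let $s\downarrow0$, and use $1/\max(u,1)\ge1-(u-1)_+$. This yields

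$$\int_{\mathcal I^{(1)}}f\zeta^2\le\int_\Omega|\nabla\zeta|^2+\|\zeta\|_\infty^2\|f\|_{L^2}J_1^{1/2}.$$

The total load on the islands is at most $|\Omega|^{1/2}J_3^{1/2}$. Now (2.5) follows from the Cauchy–Schwarz inequality. □

Perturbations of the load will be measured in the norm

$$\|h\|_*=\|Gh\|_\infty+\Big|\int_\Omega h\Big|.$$

It is weaker than the $L^2$-norm, but it controls the true solution and the true contact force.

**Lemma 2** *If $f_k$ and $f$ are loads with $\|f_k-f\|_*\to0$, then $y_k^*\to y^*$ in $H_0^1(\Omega)$ and $R^*(f_k)\to R^*(f)$.*

*Proof* The $f_k$ are bounded in $L^1$. Hence

$$\|f_k-f\|_{H^{-1}}^2\le\|f_k-f\|_{L^1}\|G(f_k-f)\|_\infty\to0,$$

which gives the first claim. Choose $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $\{Gf\ge1/2\}$. This set contains the active sets of $f$ and, for large $k$, of $f_k$. Therefore $\int\lambda_k^*=\int(f_k\zeta-\nabla y_k^*\cdot\nabla\zeta)\to\int\lambda^*$. □

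### 2.2 The spectral condition

Let $\mathcal L(f)$ be the set of weak $L^2$-limits of $f\chi_{\mathcal I_n}$ along trial pairs with $J(\mathcal I_n,\mathcal A_n)\to0$. The load is fixed along each such sequence. If small values of $J$ identified the multiplier, the only possible element would be $f-\lambda^*$.

**Theorem 1** (Necessary condition) *Let $\rho\le f$ be loads. Suppose there are loads $f_k$ and elements $\rho_k\in\mathcal L(f_k)$ such that*

$$\|f_k-f\|_*+\|\rho_k-\rho\|_*\to0. \tag{2.6}$$

*Then*

$$\int_\Omega\rho\,\zeta^2\le\int_\Omega|\nabla\zeta|^2\qquad\forall\zeta\in H_0^1(\Omega). \tag{2.7}$$

(Sufficient condition) *Conversely, let $\rho\le f$ be loads satisfying (2.7). Then (2.6) holds for some loads $f_k\in C_c^\infty(\Omega)$ and some $\rho_k\in\mathcal L(f_k)$. If $\rho=f$, one can take $\rho_k=f_k$, and each $f_k$ admits trial pairs with $C^\infty$ interfaces such that*

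$$\mathcal I_n\text{ is connected},\qquad \mathcal A_n\cap\operatorname{supp}f_k=\emptyset,\qquad u_n<1,\qquad|\mathcal A_n|\to0. \tag{2.8}$$

Under (2.8) we have $J_1=J_3=0$ and $0\le v_n\le1$. Hence $J\le\alpha_2|\mathcal A_n|\to0$ for every choice of the weights.

*Proof* (Necessary condition) Let $\zeta\in C_c^\infty(\Omega)$. By (2.5), each $\rho_k$ satisfies (2.7) for this $\zeta$. As in Lemma 2, $\rho_k\to\rho$ in $H^{-1}(\Omega)$, so the inequality passes to $\rho$. It extends to $H_0^1(\Omega)$ by density.

(Sufficient condition) This is proved in Sect. 3. □

For a load $f\ne0$, let $\mu(f)=\inf_{\zeta\in H_0^1}\int|\nabla\zeta|^2/\int f\zeta^2$ be the principal eigenvalue with weight $f$. Let $M(f)$ be the infimum of $\sup u$ over all trial pairs for which $\mathcal I$ is connected and $f=0$ a.e. on $\mathcal A$. Thus $M(f)$ is the lowest peak that insulating holes can achieve without removing any load.

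**Corollary 1** *For every load $f\neq0$, with $f'$ ranging over loads,*

$$\liminf_{\|f'-f\|_*\to0}M(f')=\frac1{\mu(f)}.$$

*Proof* By (2.4), $\int f'\zeta^2\le M(f')\int|\nabla\zeta|^2$ for $\zeta\in C_c^\infty(\Omega)$. Passing to the limit gives the lower bound. For the upper bound, apply Theorem 1 with both loads equal to $\mu(f)f$, and divide by $\mu(f)$. □

### 2.3 The contact force

**Theorem 2** (Upper bound) *Inequality (1.2) holds for every load and every trial pair. Consequently,*

$$\int_\Omega\lambda^*-\int_{\mathcal A}f\le\frac1{1+e^2}\int_\Omega f+C_f\,J(\mathcal I,\mathcal A)^{1/2}. \tag{2.9}$$

(Sharpness) *For every $\eta\in(0,e^{-2})$ there is a load $f\in C_c^\infty(\Omega)$ with the following properties:*

1. *$\mathcal A^*$ is the closure of a nonempty open set with $C^\infty$ boundary, and $f>0$ on $\mathcal A^*$.*
2. *There are trial pairs with $C^\infty$ interfaces that satisfy (2.8) for $f$. In particular, $J(\mathcal I_n,\mathcal A_n)\to0$.*
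3. *$\int_{\mathcal I_n}f=\int_\Omega f>(1+e^{-2}-\eta)R^*$ for all $n$.*

*Hence the constants $1+e^{-2}$ in (1.2) and $1/(1+e^2)$ in (2.9) are optimal for every $\Omega$.*

By the first property, the examples are strictly complementary and satisfy the geometric assumptions (2.18)–(2.20) of [10].

*Proof* (Upper bound) Define

$$\Phi(t)=\begin{cases}2t/e,&0\le t\le\frac12,\\ e^{2t-2},&\frac12\le t\le1,\end{cases}\qquad \Psi(t)=\int_0^t\Phi'(s)^2\,ds.$$

On $[0,\frac12]$ we have $\Psi-\Phi^2=4e^{-2}t(1-t)$. On $[\frac12,1]$ this difference is constant, because $\Phi'=2\Phi$. Thus $\Psi-\Phi^2\le e^{-2}$ on $[0,1]$.

Put $\zeta=\Phi(y^*)$. Then $0\le\zeta\le1$, and $\zeta=1$ on $\mathcal A^*$. Since $-\Delta y^*=f\chi_{\mathcal I^*}$,

$$\int_\Omega|\nabla\zeta|^2=\int_\Omega\nabla y^*\cdot\nabla\Psi(y^*)=\int_{\mathcal I^*}f\,\Psi(y^*).$$

Using (2.5), we obtain

$$\begin{aligned}\int_{\mathcal I}f&\le\int_{\mathcal I}f\zeta^2+\int_\Omega f(1-\zeta^2)\\&\le\int_{\mathcal I^*}f\,\big(1+\Psi(y^*)-\Phi(y^*)^2\big)+C_fJ^{1/2}.\end{aligned}$$

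This proves (1.2). The left-hand side of (2.9) equals $\int_{\mathcal I}f-R^*$, so (2.9) follows by solving (1.2) for $R^*$.

(Sharpness) This is proved in Example 2 of Sect. 4. □

## 3 Construction of minimizing sequences

### 3.1 Cutting along gradient lines

Suppose that the sources of a potential $\varphi$ lie in discs that trap its gradient flow. After cutting between the basins of these discs, one may multiply $\varphi$ by a different constant in each basin. The next result, proved in Sect. A.1, realizes this with smooth trial sets that stay away from $\Sigma$.

**Proposition 1** *Let $B_1,\dots,B_N$ be open discs with pairwise disjoint closures in $\Omega$. Let $\omega_j\in C_c^\infty(B_j)$ be nonzero loads, and put $\varphi=G(\sum_j\omega_j)$. Assume that the outward normal derivative of $\varphi$ is negative on every $\partial B_j$. Let $c_j\ge0$ satisfy*

$$c_j\max_{\overline B_j}\varphi<1. \tag{3.10}$$

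*Let $P$ be a nonempty set of indices with $c_j=0$ for $j\notin P$. Let $E$ be a union of closed discs, one inside each $B_j$ with $j\notin P$.*

*Then there are smooth trial active sets $C_n$, disjoint from all $\overline B_j$, such that $|C_n|\to0$ and $\Omega\setminus(C_n\cup E)$ is connected. Moreover, there is an $L^2$-neighborhood of $\rho_0=\sum_jc_j\omega_j$ with the following property. For every load in this neighborhood that vanishes outside $\bigcup_{j\in P}B_j$, the solution $u_n$ of (2.3) on $\Omega\setminus(C_n\cup E)$ satisfies $u_n<1$ for all large $n$.*

### 3.2 Concentration of the load

Fix a compact set $S\subset\Omega$ and a small $\varepsilon>0$. In each square $Q=z+[0,\varepsilon]^2$, $z\in\varepsilon\mathbb Z^2$, that meets $S$, mark the two points

$$x_Q=z+\varepsilon(\tfrac13,\tfrac12),\qquad x_Q'=z+\varepsilon(\tfrac23,\tfrac12).$$

Enumerate all marked points as $x_1,\dots,x_N$. Let $\beta$ be a fixed smooth radial probability density supported in $B(0,1/4)$, and put

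$$r=\varepsilon^4,\qquad B_j=B(x_j,r),\qquad \beta_j=r^{-2}\beta\big((\cdot-x_j)/r\big).$$

**Lemma 3** *Let $h$ be a bounded load that vanishes outside $S$. Let $m_j\ge0$ be masses such that the two masses of each square $Q$ add up to $\int_Qh+O(\varepsilon^3)$, uniformly in $Q$. Then $h_\varepsilon=\sum_jm_j\beta_j$ satisfies $\|h_\varepsilon-h\|_*\to0$ as $\varepsilon\to0$. If also $m_j\ge\varepsilon^3$ for all $j$, then for small $\varepsilon$ the outward normal derivative of $Gh_\varepsilon$ is negative on every $\partial B_j$.*

The proof is given in Sect. A.2.

*Proof of the sufficient condition in Theorem 1*

*Step 1.* Truncate $f$ and $\rho$ at a common height and restrict them to a large compact set. This preserves the hypotheses and changes the loads arbitrarily little in $L^2$. We may therefore assume that both are bounded and vanish outside a compact set $S\subset\Omega$ with $|S|>0$.

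Fix $\theta\in(0,1)$. By (2.7), the operator $-\Delta-\theta\rho$ is coercive. Hence there is $p\in H_0^1(\Omega)$ with

$$-\Delta p=w:=\theta\rho p+\chi_S.$$

Testing with the negative part of $p$ gives $p\ge0$. Thus $p=Gw$ is continuous on $\overline\Omega$ and positive in $\Omega$, and $w$ is a bounded load vanishing outside $S$.

*Step 2.* Define

$$m_j=\int_Qw+\varepsilon^3,\quad c_j=\frac{\theta^2}{m_j}\int_Q\rho\quad\text{if }x_j=x_Q,\qquad\quad m_j=\varepsilon^3,\quad c_j=0\quad\text{if }x_j=x_Q'.$$

Put $\omega_j=m_j\beta_j$. By Lemma 3, $\varphi=G(\sum\omega_j)$ tends uniformly to $p$ and satisfies the sign condition of Proposition 1. For $x_j=x_Q$ we have $m_j\ge\theta(\min_Qp)\int_Q\rho$, and therefore

$$c_j\max_{\overline B_j}\varphi\le\theta\,\frac{\max_Qp+o(1)}{\min_Qp}=\theta+o(1)$$

uniformly in $Q$. So (3.10) holds for small $\varepsilon$. Set

$$\rho_\varepsilon=\sum_jc_j\omega_j,\qquad f_\varepsilon=\rho_\varepsilon+\sum_{x_j=x_Q'}\Big(\int_Q(f-\rho)\Big)\beta_j .$$

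By Lemma 3, $\rho_\varepsilon\to\theta^2\rho$ and $f_\varepsilon\to f-(1-\theta^2)\rho$ in $\|\cdot\|_*$. Taking $\theta$ close to $1$ and then $\varepsilon$ small gives (2.6). It remains to construct the trial pairs for fixed $\theta$ and $\varepsilon$.

*Step 3.* If $\rho=f$, apply Proposition 1 with $P=\{1,\dots,N\}$ and $E=\emptyset$. After finitely many terms are discarded, the sets $\mathcal A_n=C_n$ satisfy (2.8).

In the general case, let $P$ index the points $x_Q$, and let $E=\bigcup_Q\overline B(x_Q',3r/4)$. Obtain $\mathcal A_n$ from $C_n\cup E$ by removing the annuli

$$r/2<|x-x_Q'|<3r/4-r/(8n).$$

These annuli are islands without load, so $u_n=1$ on them. On the outer component, $0\le u_n<1$ for large $n$ by Proposition 1. Hence $J_1=J_3=0$.

On the discs $\overline B(x_Q',r/2)$ we have $v_n=1$. The rest of $\mathcal A_n$ has measure $|C_n|+O(1/n)$, and $0\le v_n\le1$ there. Thus $J\to0$. Since $f_\varepsilon\chi_{\mathcal I_n}=\rho_\varepsilon$, we conclude that $\rho_\varepsilon\in\mathcal L(f_\varepsilon)$. □

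### 3.3 Smooth free boundaries

Proposition 1 tolerates small changes of the load. We use this freedom to make the true active set regular; the proof is in Sect. A.3.

**Lemma 4** *Let $U$ be a finite union of open discs with pairwise disjoint closures in $\Omega$. Every load $f\in C_c^\infty(U)$ with $\mathcal A^*\ne\emptyset$ is an $L^2$-limit of loads in $C_c^\infty(U)$ that have property 1 of Theorem 2.*

## 4 Examples

Fix $x_0\in\Omega$, and let $g$ be the Green function of $\Omega$ with pole $x_0$. Let $h$ be a bounded Borel function with compact support in $(0,\infty)$. Testing $-\Delta g=\delta_{x_0}$ with $\int_0^gh$ gives

$$\int_\Omega h(g)|\nabla g|^2=\int_0^\infty h(s)\,ds. \tag{4.11}$$

**Example 1** We first give a family of loads that satisfy the spectral condition. For $\ell>1$ and $\tau\in(0,1)$, put $L=(\ell^2+1)/4$ and

$$q(s)=\begin{cases}4(4s-1)^{-2},&\frac12<s<L,\\[2pt] \dfrac2{\tau(\ell^2+\tau)},&L<s<L+\tau,\\[2pt] 0,&\text{otherwise},\end{cases}\qquad f_{\ell,\tau}=q(g)|\nabla g|^2 .$$

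The profile $q$ is a critical Hardy weight followed by a thin layer. By (4.11),

$$\int_\Omega f_{\ell,\tau}=1-\ell^{-2}+\frac2{\ell^2+\tau}>1. \tag{4.12}$$

Define $\Theta\in C^1([0,\infty))$ by $\Theta=2s$ on $[0,\frac12]$, $\Theta=\sqrt{4s-1}$ on $[\frac12,L]$, $\Theta''=-2/(\ell\tau)$ on $(L,L+\tau)$, and $\Theta'=0$ afterwards. On $(\frac12,L)$ we have $-\Theta''=q\Theta$. Since $\Theta\le\ell+\tau/\ell$, the inequality $-\Theta''\ge q\Theta$ holds a.e. on $(0,\infty)$.

Hence $\Theta(g)\in H_0^1(\Omega)$ is positive and satisfies $-\Delta\Theta(g)\ge f_{\ell,\tau}\Theta(g)$. Apply (2.4) to the load $-\Delta\Theta(g)$ with $\mathcal A=\emptyset$, and let $s\downarrow0$. This shows that $\rho=f_{\ell,\tau}$ satisfies (2.7).

**Example 2** We now prove sharpness in Theorem 2. Take $\ell=e$ and $m(s)=\int_0^sq$. For $0\le R\le1$, put

$$Y_R(s)=\int_0^s(R-m(t))_+\,dt.$$

By (4.12), $Y_R$ is constant on $[L+\tau,\infty)$. This constant depends continuously on $R$ and vanishes for $R=0$. For $R=1$ it is at least

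$$Y_1(L)=\frac12+\int_{1/2}^L\frac{ds}{4s-1}=1.$$

So we can choose $R\in(0,1]$ for which the constant equals $1$. Then $Y_R(g)\le1$, with equality wherever $m(g)\ge R$, and

$$-\Delta Y_R(g)=f_{e,\tau}\,\chi_{\{m(g)<R\}}.$$

Thus $y^*=Y_R(g)$ solves (1.1), and (4.11) gives $R^*=R\le1$. By (4.12), the total load tends to $1+e^{-2}$ as $\tau\downarrow0$. For small $\tau$, therefore, $f=f_{e,\tau}$ satisfies

$$\int_\Omega f>(1+e^{-2}-\eta)R^*(f). \tag{4.13}$$

Apply the construction of Sect. 3.2 with $\rho=f=f_{e,\tau}$. By Lemma 2, the resulting load $f_\varepsilon$ still satisfies (4.13) if $\theta$ is close to $1$ and $\varepsilon$ is small. In particular, its active set is nonempty.

Lemma 4, with $U=\bigcup_jB_j$, provides loads with property 1 that are arbitrarily close to $f_\varepsilon$ in $L^2$. A sufficiently close one retains (4.13) by Lemma 2, and it has property 2 by Proposition 1. This completes the proof of Theorem 2. □

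**Example 3** In contrast to the contact force, the penetration that can be hidden is unbounded. By (4.11),

$$Gf_{\ell,\tau}(x_0)=\int_0^\infty s\,q(s)\,ds\ge\int_{1/2}^L\frac{ds}{4s-1}=\frac12\ln\ell .$$

Given $T>0$, choose $\ell>e^{2T}$ and apply Theorem 1 with $\rho=f=f_{\ell,\tau}$. We obtain a smooth load whose unconstrained displacement exceeds $T$. Nevertheless, insulating holes of arbitrarily small area, which remove none of the load, keep the displacement below $1$.

## 5 Conclusion

For a constant obstacle and nonnegative loads, the characterization of the solution by $J=0$ in [10] does not extend to minimizing sequences. Up to small perturbations of the load, exactly the spectral condition (2.7) remains. It limits the missed contact force to the fraction $1/(1+e^2)\approx11.9\%$ of the total load, and no choice of the weights improves this fraction.

There is no bound of the form (1.2) in the opposite direction. Indeed, $\rho=0$ always satisfies (2.7), so a minimizing sequence may assign the whole load to the obstacle.

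These results describe what the value of $J$ can certify. They do not assert that the iterates of the algorithm in [10] follow the sequences constructed here, and they do not concern its second, shape-based phase.

## Appendix A: Technical proofs

### A.1 Proof of Proposition 1

Put $\bar c=\max_jc_j$. Choose $\delta>0$ so small that, for all $j$,

$$\varphi>4\delta\ \text{ on }\overline B_j,\qquad 4\bar c\delta+c_j\max_{\overline B_j}\varphi<1. \tag{A.14}$$

Let $\kappa\in C_c^\infty(\Omega)$ be nonnegative and equal to $1$ near $\{\varphi\ge\delta\}$. Let $X_t$, $t\in\mathbb R$, be the flow of the smooth field $b=\kappa\nabla\varphi$.

#### A.1.1 The basins

Define $D_j=\bigcup_{t\ge0}X_{-t}(B_j)$. The field $b$ points strictly into $B_j$ along $\partial B_j$. Hence the $D_j$ are open, connected, pairwise disjoint and invariant under all $X_t$, and $\overline B_j\subset D_j$.

We claim that, whatever the regularity of $\partial D_j$,

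$$\int_{D_j}\operatorname{div}(\zeta b)=0\qquad\forall\zeta\in W^{1,1}(D_j). \tag{A.15}$$

By the Meyers–Serrin theorem, we may assume that $\zeta$ is smooth in $D_j$. Liouville's formula gives

$$\frac d{dt}\big[(\zeta\circ X_t)\det DX_t\big]=\big(\operatorname{div}(\zeta b)\circ X_t\big)\det DX_t .$$

Integrate over $(0,1)\times D_j$ and change variables, using $X_t(D_j)=D_j$. The left-hand side gives $0$, and the right-hand side gives the integral in (A.15).

Next, the compact set $Z=\{\varphi\ge\delta\}\setminus\bigcup_jD_j$ has measure zero. Indeed, $X_t(Z)\subset Z$ for $t\ge0$, and $\operatorname{div}b=\Delta\varphi=0$ on $Z$. So $\det DX_1=1$ on $Z$, and

$$\int_Z\varphi\circ X_1=\int_{X_1(Z)}\varphi\le\int_Z\varphi .$$

On $Z$ we have $\varphi\circ X_1\ge\varphi$, with strict inequality at noncritical points. Thus almost every point of $Z$ is critical. But $\varphi$ is harmonic and nonconstant on the connected set $\Omega\setminus\bigcup_j\overline B_j$, so its critical points there are isolated. Hence $|Z|=0$.

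The cut will be $K=Z\cap\{\varphi\ge3\delta\}$. We show that $\Omega\setminus K$ is connected. Otherwise, since $\Sigma$ is connected, some component has its boundary in $K$. By superharmonicity, $\varphi\ge3\delta$ on this component. It is therefore disjoint from $Z$, so it meets, and hence contains, some $D_j$. Then (A.15) with $\zeta=1$ gives $\int\omega_j=0$, a contradiction.

#### A.1.2 A supersolution

Choose smooth nonincreasing functions $a_j$ with $a_j=\bar c$ on $(-\infty,3\delta]$ and $a_j=c_j$ on $[4\delta,\infty)$. On $\Omega\setminus K=\{\varphi<3\delta\}\cup\bigcup_jD_j$, define

$$W=\bar c\varphi\ \text{ on }\{\varphi<3\delta\},\qquad W=\int_0^\varphi a_j(t)\,dt\ \text{ on }D_j .$$

The definitions agree on overlaps. The function $W$ belongs to $H^1(\Omega\setminus K)$ and vanishes on $\Sigma$. By (A.14), $W<1$ on every $\overline B_j$.

Let $\zeta\in H^1(\Omega\setminus K)$ be bounded, nonnegative and zero on $\Sigma$. We show that

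$$\int_{\Omega\setminus K}\nabla W\cdot\nabla\zeta\ge\int_\Omega\rho_0\zeta . \tag{A.16}$$

Take a smooth function $\gamma$ with $\gamma=0$ on $(-\infty,\delta]$ and $\gamma=1$ on $[2\delta,\infty)$. The function $(1-\gamma(\varphi))\zeta$ vanishes near $K$ and on all $B_j$, and it belongs to $H_0^1(\Omega)$. Testing the equation for $\varphi$ with it gives

$$\int(1-\gamma(\varphi))\nabla\varphi\cdot\nabla\zeta=\int\gamma'(\varphi)|\nabla\varphi|^2\zeta. \tag{A.17}$$

The function $h_j=a_j-\bar c(1-\gamma)$ vanishes on $(-\infty,\delta]$. Applying (A.15) to $h_j(\varphi)\zeta$ gives

$$\int_{D_j}h_j(\varphi)\nabla\varphi\cdot\nabla\zeta=\int_{D_j}\Big(c_j\omega_j-(a_j'+\bar c\gamma')(\varphi)|\nabla\varphi|^2\Big)\zeta. \tag{A.18}$$

Add $\bar c$ times (A.17) to the sum of (A.18) over $j$. Since $|Z|=0$, the left-hand sides add up to $\int\nabla W\cdot\nabla\zeta$, and the terms containing $\gamma'$ cancel. As $a_j'\le0$, we obtain (A.16).

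Now put $O=\Omega\setminus(K\cup E)$. Inequality (A.16) also holds on $O$, for test functions defined only on $O$. Such a function has a bounded nonnegative $H^1$-extension into the discs of $E$, and $\nabla W=0$ and $\rho_0=0$ on these discs.

#### A.1.3 Smooth trial sets

If $K=\emptyset$, set $C_n=\emptyset$. Otherwise, take a smooth function $d\ge0$ on $\mathbb R^2$ with zero set $K$, and regular values $t_n\downarrow0$ of $d$. Let $\Omega\setminus C_n$ be the component of $\Omega\cap\{d>t_n\}$ adjacent to $\Sigma$.

Since $\Omega\setminus K$ is connected, these components increase to $\Omega\setminus K$. Hence $|C_n|\to|K|=0$. After finitely many terms are discarded, the $C_n$ are smooth trial active sets disjoint from all $\overline B_j$. The sets $O_n=\Omega\setminus(C_n\cup E)$ are then connected and increase to $O$.

Let $V$ consist of the functions on $O$ that belong to every $H^1(O_n)$, vanish on $\Sigma$ and have gradient in $L^2(O)$. By the Poincaré inequality on each $O_n$, this is a Hilbert space with norm $\|\nabla\cdot\|_{L^2(O)}$.

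Put $B=\bigcup_{j\in P}\overline B_j\subset O_1$. For $\rho\in L^2$ vanishing outside $B$, there is a unique $u[\rho]\in V$ with

$$\int_O\nabla u[\rho]\cdot\nabla\zeta=\int_B\rho\zeta\qquad\forall\zeta\in V. \tag{A.19}$$

Testing (A.16) and (A.19) with $\min\{(u[\rho_0]-W)_+,1\}$ gives $u[\rho_0]\le W$. By the energy estimate and interior $H^2$-regularity, the map $\rho\mapsto u[\rho]$ is continuous from $L^2(B)$ to $C(B)$. Thus $\max_Bu[\rho]<1$ for all $\rho$ in a neighborhood of $\rho_0$.

Fix a load $\rho$ in this neighborhood, and let $u_n$ be its state on $O_n$. The Poincaré inequality on $O_1$ bounds $\|\nabla u_n\|_{L^2(O_n)}$ uniformly in $n$. Every subsequence therefore has a further subsequence along which $u_n$ converges weakly in each $H^1(O_m)$ and $\chi_{O_n}\nabla u_n$ converges weakly in $L^2(O)$.

Each $\zeta\in V$ is a test function on every $O_n$, so the limit solves (A.19). Hence the whole sequence converges to $u[\rho]$. The difference $u_n-u[\rho]$ is harmonic in $O_1$, so the convergence is uniform on $B$.

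It follows that $M_n=\max_Bu_n\in[0,1)$ for large $n$. Finally, testing (2.3) with $(u_n-M_n)_+$, which vanishes on $B$, gives $u_n\le M_n$ throughout $O_n$. □

### A.2 Proof of Lemma 3

The Green kernel satisfies

$$0\le G(x,z)=-\frac1{2\pi}\ln|x-z|+H(x,z)\le\frac1{2\pi}\ln\frac{\operatorname{diam}\Omega}{|x-z|},$$

where $H$ is symmetric and harmonic in each variable. By the maximum principle and interior estimates, $\nabla_zH$ is bounded for $x\in\Omega$ and $z$ in a fixed compact neighborhood of $S$ in $\Omega$. The marked points are $\varepsilon/3$-separated. Hence $N=O(\varepsilon^{-2})$ and

$$\sum_{|x-x_j|\ge\varepsilon/6}\frac{\varepsilon^2}{|x-x_j|}\le C\qquad\forall x\in\Omega. \tag{A.20}$$

Moreover, $m_j\le C\varepsilon^2$ for all $j$.

Fix $x\in\Omega$. A bounded number of squares lie within distance $2\varepsilon$ of $x$. They contribute $O(\varepsilon^2|\ln\varepsilon|)$ to both $Gh(x)$ and $Gh_\varepsilon(x)$.

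On any other square $Q$, the function $G(x,\cdot)$ is $O(|\ln\varepsilon|)$ and oscillates by at most $C\varepsilon/|x-x_Q|$. The contributions of $Q$ to the two potentials therefore differ by at most $C\varepsilon^3(|x-x_Q|^{-1}+|\ln\varepsilon|)$. By (A.20), $\|Gh_\varepsilon-Gh\|_\infty=O(\varepsilon|\ln\varepsilon|)$. The total masses differ by $O(\varepsilon)$, which proves the first claim.

If $m_j\ge\varepsilon^3$, the logarithmic potential of $m_j\beta_j$ has outward derivative $-m_j/(2\pi r)\le-1/(2\pi\varepsilon)$ on $\partial B_j$. By (A.20), the other logarithmic potentials together have uniformly bounded gradient there. The same is true of the contribution of $H$. This proves the second claim. □

### A.3 Proof of Lemma 4

Write $y=y^*$. Shrink the discs of $U$ slightly, so that they still contain $\operatorname{supp}f$. The complement of their closures in $\Omega$ is connected, and $y$ is harmonic there. The strong maximum principle gives $y<1$ on $\overline\Omega\setminus U$. Since $1-y$ is nonnegative and locally $C^{1,1}$, we also have

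$$|\nabla y|^2\le C(1-y)\quad\text{on }\overline U. \tag{A.21}$$

The function $y$ is smooth on $\{y<1\}$. By Sard's theorem it has regular values $t=1-\tau$ with $\tau>0$ arbitrarily small. For small $\tau$, the compact set $\{y\ge1-2\tau\}$ lies in $U$.

Fix a smooth nonincreasing function $k$ with $k=1$ on $(-\infty,-1]$, $k(0)=0$ and $k'(0)<0$. Define

$$k_t(s)=k\Big(\frac{s-t}\tau\Big),\qquad N_t=\int_0^tk_t,\qquad \tilde y=\frac1{N_t}\int_0^{\min(y,t)}k_t .$$

Then $N_t\to1$ as $\tau\to0$. We have $\tilde y\in H_0^1(\Omega)\cap C^{1,1}_{\rm loc}(\Omega)$, $\tilde y\le1$ and $\{\tilde y=1\}=\{y\ge t\}$. The last set is the closure of a nonempty open set with $C^\infty$ boundary. On $\{y<t\}$,

$$-\Delta\tilde y=F:=\frac{k_t(y)f-k_t'(y)|\nabla y|^2}{N_t}.$$

The formula for $F$ defines a smooth function on $\{y<1\}$. It is nonnegative on $\{y\le t\}$ and positive on $\{y=t\}$. By compactness, it is positive on $\{t\le y\le t'\}$ for some $t'\in(t,1)$.

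Choose a smooth function $\xi$ with values in $[0,1]$, equal to $1$ on $(-\infty,t]$ and to $0$ on $[t',\infty)$. Set

$$\tilde f=\xi(y)F+(1-\xi(y))(f+\tau).$$

Then $\tilde f\in C_c^\infty(U)$ is a load that is positive on $\{y\ge t\}$. The function $\tilde y$ solves (1.1) for $\tilde f$, with multiplier $\tilde f\chi_{\{y\ge t\}}$. Thus $\tilde f$ has property 1 of Theorem 2.

The factor $k_t'(y)$ is $O(1/\tau)$ and vanishes unless $1-y\le2\tau$. By (A.21), $\tilde f$ is therefore bounded uniformly in $\tau$. It equals $f/N_t$ on $\{y\le1-2\tau\}$ and $f+\tau$ on $\{y=1\}$, so it tends to $f$ pointwise. Dominated convergence completes the proof. □

## References

1. Allaire, G.: Shape Optimization by the Homogenization Method. Springer, New York (2002)
2. Band, R., Cox, G., Egger, S.K.: Defining the spectral position of a Neumann domain. Anal. PDE **16**, 2147–2171 (2023)
3. Barta, J.: Sur la vibration fondamentale d'une membrane. C. R. Acad. Sci. Paris **204**, 472–473 (1937)
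4. van den Berg, M.: Spectral bounds for the torsion function. Integral Equ. Oper. Theory **88**, 387–400 (2017)
5. Braess, D.: Über ein Paradoxon aus der Verkehrsplanung. Unternehmensforschung **12**, 258–268 (1968)
6. Bucur, D., Buttazzo, G.: Variational Methods in Shape Optimization Problems. Birkhäuser, Boston (2005)
7. Cohen, J.E., Horowitz, P.: Paradoxical behaviour of mechanical and electrical networks. Nature **352**, 699–701 (1991)
8. Friedman, A.: Variational Principles and Free-Boundary Problems. Wiley, New York (1982)
9. Henrot, A., Lucardesi, I., Philippin, G.: On two functionals involving the maximum of the torsion function. ESAIM Control Optim. Calc. Var. **24**, 1585–1604 (2018)
10. Hintermüller, M., Laurain, A.: A shape and topology optimization technique for solving a class of linear complementarity problems in function space. Comput. Optim. Appl. **46**, 535–569 (2010)
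11. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic, New York (1980)
12. Motter, A.E., Timme, M.: Antagonistic phenomena in network dynamics. arXiv:1808.00165 (2018)
13. Papadopoulos, I.P.A., Hintermüller, M.: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026)
14. Weinberger, H.F.: An effectless cutting of a vibrating membrane. Pac. J. Math. **13**, 1239–1240 (1963)
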